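# Does the Cut Matter? Partially Synchronized Random Walks on Vertex-Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

FrogWild finds high-PageRank vertices with random walks, and saves traffic by synchronizing only some mirrors of each vertex. It has been analyzed as if single edges were erased afresh in every step. A graph engine erases whole mirrors, and the vertex-cut that defines them is drawn only once. We ask what this costs, measured by the maximal correlation $\rho$ between the trajectories of two walkers.

Suppose that each split vertex has mirrors of equal size and, independently in each step, synchronizes a random fraction $p$ of them, at least two. We determine $\rho$ within a factor of two, for every directed graph and walk length. For any fixed cut, $\rho$ is of order $(1-p)/p$ times the heaviest load on a *mirror* of a split vertex. For a uniformly random cut, and statistics chosen independently of it, the load on an *edge* takes its place. No unbiased scheme with independent steps that keeps as many edges does better by more than a factor of two. With one mirror per step, the guarantee fails for long walks.

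We also let whole machines sit out. If every vertex deals its out-edges evenly and at random to $M$ machines, and only a random pair of machines is active in each step, then $\rho\le 34M/d_{\min}$ for every walk length, where $d_{\min}$ is the minimum out-degree.

## 1 Introduction

A graph engine such as PowerGraph [4] spreads the edges of a graph over its machines. This assignment, the *vertex-cut*, is made at load time. It gives each vertex a *mirror* on every machine that holds some of its edges, and keeping the mirrors up to date is expensive.

The FrogWild algorithm of Mitliagkas, Borokhovich, Dimakis and Caramanis [5] avoids much of this expense. It releases $N$ random walkers, called frogs, and reports the vertices where most of them stop. In each superstep a vertex synchronizes only a random subset of its mirrors. Its frogs must leave through those mirrors, so they become correlated.

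The analysis in [5] models this by erasures that are symmetric among the out-edges of a vertex and independent over time. Mirrors do not behave that way. A hub with a million out-edges on 24 machines flips 24 coins per superstep, and edges stored together are always erased together. For a fixed cut, the erasures are not symmetric. Averaging over a random cut restores the symmetry and destroys the independence over time. This suggests a question that does not seem to have been asked:

*Does accuracy depend on the cut? Can one random cut, reused in every superstep, do the work of fresh edge erasures?*

**Contributions:** We measure accuracy by the maximal correlation $\rho$ between two frogs. On the worst statistic, $N$ frogs are worth about $1/(1/N+\rho)$ independent ones.

First, we bound $\rho$ from both sides for every graph, when different vertices are cut and synchronized independently and a single frog moves without bias (Theorem 1). For equal mirrors, at least two of which are synchronized, the bounds differ by a factor of at most two (Theorem 2). The answer to both questions is then yes. A fixed cut pays for the heaviest mirror. A random cut pays only for the heaviest edge, as fresh edge erasures do, however often the frogs return to the same vertices.

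Second, we let all vertices use the same coins (Theorem 3). If edges are dealt evenly at random and out-degrees are large compared with the number of machines, two active machines per superstep simulate walks of any length.

Third, we give examples (Section 3). A bad cut can lose a constant amount of top PageRank mass with any number of frogs. With one mirror per superstep, a random cut can be unboundedly worse than fresh erasures.

The difficulty is that the effect of a jump from $v$ depends on later visits to $v$, and hence on the cut of $v$ itself. We compare the process with one in which $v$ alone is fully synchronized. The comparison shows that, with two mirrors, at most half of the noise at $v$ comes from this feedback.

### 1.1 Notation

The graph is directed and has $n$ vertices. Vertex $v$ has a set $E_v$ of $d_v\ge1$ out-edges, and $d_{\min}=\min_v d_v$. The uniform distribution on $E_v$ is $U_v$, and $\mathrm{Var}_v$ denotes variance under it. For a distribution $W$ and a function $g$, we write $Wg$ for the mean of $g$ under $W$. The column-stochastic transition matrix is $P$, and $u$ is the uniform distribution on the vertices. The teleportation probability is $p_T\in[0,1)$, and $\alpha=1-p_T$.

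## 2 Problem and Main Results

### 2.1 Problem Formulation

For $p_T>0$, the PageRank vector is $\pi=p_T\sum_{s\ge0}\alpha^sP^su$. As in [5], the *mass captured* $\mu_k(y)$ by a vector $y$ is the $\pi$-mass of the $k$ vertices where $y$ is largest.

An *ideal frog* starts from $u$ and runs for supersteps $0,\dots,t-1$. In each superstep a living frog dies with probability $p_T$, and otherwise jumps along a uniform out-edge. Its *trajectory* records the start and all jumps. The estimator $\hat\pi_N$ is the empirical distribution of the final positions of $N$ frogs.

**Definition 1 (Load).** The probability that an ideal frog jumps from $v$ in superstep $s$ is $x_s(v)=\alpha^{s+1}(P^su)(v)$. The *load* of $v$ is $x_v=\max_{s<t}x_s(v)$.

**Definition 2 (Correlation).** Let $Y_1,Y_2$ be the trajectories of two frogs in the same run. Then
$$\rho=\max_F\frac{\mathrm{Cov}(F(Y_1),F(Y_2))}{\mathrm{Var}\,F(Y_1)},$$
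where $F$ ranges over deterministic functions of a trajectory with positive variance. The probability includes the choice of the cut, so $F$ cannot depend on how a random cut turns out.

Expanding the variance gives
$$\mathrm{Var}\Big(\frac1N\sum_{l=1}^NF(Y_l)\Big)\le\Big(\frac1N+\frac{N-1}{N}\rho\Big)\mathrm{Var}\,F(Y_1),\tag{1}$$
with equality for the maximizing $F$. So $\rho$ is the part of the error that more frogs cannot remove.

### 2.2 Algorithm

At load time, a map $C_v:E_v\to\{1,\dots,M\}$ assigns the out-edges of $v$ to machines. Its nonempty classes are the *mirrors* of $v$, and $m_v$ is their number. We call $v$ *split* if $m_v\ge2$. For $g:E_v\to\mathbb R$, let $\Pi_vg$ replace each value of $g$ by the average over its mirror.

In superstep $s$, synchronization produces a distribution $W_{s,v}$ on $E_v$. Each frog that jumps from $v$ draws its edge from $W_{s,v}$. Given all these distributions, the frogs are independent.

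**Definition 3 (Mirror Erasure Model).**

1. The maps $C_v$ are independent. They may be deterministic.
2. $W_{s,v}$ is a function of $C_v$ and a coin $\xi_{s,v}$. The vectors $\xi_s=(\xi_{s,v})_v$ are independent of each other and of the cut $C$.
3. There are numbers $\theta_v\in[0,1]$ such that, for all $s$ and $g$,
$$\mathbb E[W_{s,v}g\mid C]=U_vg,\qquad \mathrm{Var}(W_{s,v}g\mid C)=\theta_v\,\mathrm{Var}_v(\Pi_vg).\tag{2}$$

The coins are *private* if all the $\xi_{s,v}$ are independent. We put $\theta_v=0$ if $v$ is never split.

By (2), a single frog moves like an ideal frog, whatever the cut. Two rules are of interest.

- **Equal Mirrors.** Vertex $v$ has a fixed number $m_v$ of mirrors of equal size. It synchronizes a uniformly random set of $R\ge1$ of them, and $W_{s,v}$ is uniform on their edges. Here $\theta_v=\mathbb E\frac{m_v-R}{R(m_v-1)}$. FrogWild's coins correspond to $R=\max(1,\mathrm{Bin}(m_v,p_s))$. Taking $m_v=d_v$ gives fresh edge erasures.
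- **Proportional Draws.** The mirrors are arbitrary. Vertex $v$ draws $r$ of them independently, with probabilities proportional to size, and $W_{s,v}$ is the average of their uniform distributions. Here $\theta_v=1/r$.

The cut enters through one number per vertex. Let $\gamma_v\in[0,1]$ be the least constant with
$$\mathbb E\,\mathrm{Var}_v(\Pi_vg)\le\gamma_v\mathrm{Var}_v(g)\quad\text{for all fixed }g.\tag{3}$$
A deterministic cut has $\gamma_v=1$ at split vertices. If $d_v\ge2$ and the law of $C_v$ is invariant under permutations of $E_v$, then
$$\gamma_v=\frac{\mathbb E\,m_v-1}{d_v-1}.\tag{4}$$
This covers uniformly random cuts into equal mirrors. It also covers *hashing*, where every edge goes to an independent uniform machine. Appendix A verifies these values.

### 2.3 Main Result

**Theorem 1 (Main Theorem).** *Consider any graph, any $t\ge1$ and any $p_T\in[0,1)$, under Definition 3 with private coins. If all $\theta_v<1$, then*
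$$\max_v\,x_v\gamma_v\theta_v\;\le\;\rho\;\le\;\frac{\kappa}{1+\kappa},\qquad\text{where }\ \kappa=\max_v\frac{x_v\gamma_v\theta_v}{1-\theta_v}.$$
*For arbitrary $\theta_v\le1$ the lower bound still holds, and*
$$\rho\le3\max_v\frac{x_v\gamma_v\theta_v}{1-\theta_v+1/t}.\tag{5}$$

The lower bound comes from one jump at one vertex. When all $\theta_v\le1/2$, the remaining vertices and supersteps together can at most double it.

**Theorem 2 (Mirror Load and Edge Load).** *Let each split vertex use Equal Mirrors, with private coins and a fixed $R=r_v\ge2$. Put $p_v=r_v/m_v$ and, with maxima over split vertices,*
$$\Lambda_{\rm mirror}=\max_v\frac{1-p_v}{p_v}\cdot\frac{x_v}{m_v-1},\qquad\Lambda_{\rm edge}=\max_v\frac{1-p_v}{p_v}\cdot\frac{x_v}{d_v-1}.$$

1. *For every deterministic cut, $\Lambda_{\rm mirror}\le\rho\le2\Lambda_{\rm mirror}$.*
2. *For the uniformly random cut, $\Lambda_{\rm edge}\le\rho\le2\Lambda_{\rm edge}$.*
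3. *Consider any other scheme in which, given the load-time randomness, different supersteps are independent and $W_{s,v}$ has mean $U_v$. If for these vertices each $W_{s,v}$ is supported on at most $p_vd_v$ edges in expectation, then $\rho\ge\Lambda_{\rm edge}$.*

For given fractions $p_v$, the number of mirrors does not appear in part 2. Parts 1 and 2 are compatible: every cut is bad for some statistic, but each statistic is served well by most cuts.

**Remark.** Theorem 1 also covers FrogWild's own coins on a uniformly random cut into equal mirrors. Put $\Lambda=\frac{1-p_s}{p_s}\max_v\frac{x_v}{d_v-1}$, over split vertices. Then $\rho\le6t\Lambda$. If at least two mirrors are always synchronized, then $\rho\le4\Lambda$ (Appendix A).

**Corollary 1 (Mass Captured).** *Under Definition 3 with $p_T>0$, with probability at least $1-\delta$,*
$$\mu_k(\hat\pi_N)\ge\mu_k(\pi)-2\alpha^{t+1}-\sqrt{\frac{2k}{\delta}\Big(\frac1N+\rho\Big)}.$$
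*Suppose also that every vertex has equal in- and out-degree, that edges are hashed to $M$ machines, and that vertices make two Proportional Draws with private coins. Then $\rho\le M/(n\,d_{\min})$ for all $t$.*

The second statement includes undirected graphs, with the two directions of an edge hashed independently. Each vertex synchronizes at most two mirrors per superstep. Yet by (1), up to $n/M$ frogs have at most twice the variance of independent ones.

Our last theorem allows any dependence between the coins of different vertices.

**Theorem 3 (Shared Coins).** *Under Definition 3, if all $\theta_v\le1/2$, then for every graph and every $t$,*
$$\rho\le68\max_v\gamma_v\theta_v.$$
*In particular, let $M\ge2$ divide all out-degrees, and let every vertex deal its out-edges evenly and uniformly at random to the $M$ machines. If each superstep uses only the edges on one uniformly random pair of machines, then $\rho\le34M/d_{\min}$.*

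The proofs are in Appendix B. All our bounds concern second moments, and we do not prove exponential tails. We also need the unbiasedness in (2), which the Equal Mirrors rule can lose on unequal mirrors. If one of two mirrors of sizes 1 and 2 is picked uniformly, the lone edge is taken half of the time. This is why we pair hashing with Proportional Draws.

### 2.4 Prior Work

The only published analysis of partial synchronization that we know is [5]. Its bound has the form of Corollary 1, whose first part follows the same second-moment route. In place of $\rho$ it has $(1-p_s^2)p_\cap(t)$, where $p_\cap(t)$ is the probability that two frogs meet. On an undirected star this term does not tend to zero with $n$, whereas ours is at most $M/n$. The cut does not appear in that analysis.

The closest methods come from randomized consensus. Frasca and Hendrickx [3] obtain a time-uniform variance bound for i.i.d. averaging matrices with doubly stochastic mean. They charge the growth of the variance to the decay of a quadratic energy, and their bound already has the form $\kappa/(1+\kappa)$. Touri and Nedić [10] construct such energies with time-varying weights. Berenbrink et al. [2] find the order of the variance of neighbor averaging on regular graphs.

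Our Lemma 1 is the argument of [3], with the weights of [10], applied to trajectories. It suffices for deterministic cuts. For a random cut it gives only the mirror load, and by Theorem 2(1) no bound valid for each cut and all statistics can do better. The new step is Lemma 2 and its use. Leaving one state out to decouple a frozen sample is a known device, used for instance by Agarwal, Kakade and Yang [1] in reinforcement learning, where the bounds depend on the horizon.

The role of the load resembles that of revealment in the theorem of Schramm and Steif [9], since a frog reads the coin $\xi_{s,v}$ with probability $x_s(v)$. The cut of a hub, however, may be read by almost every frog. Pairs of walkers in a common space-time environment are a standard tool on lattices [7]. Other PageRank algorithms keep the walkers independent [6], or correlate them on purpose to reduce variance [8].

## 3 Examples

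We report no experiments. The following examples show the effect of the cut and the role of each hypothesis. All of them use Equal Mirrors.

### 3.1 A Bad Cut Loses PageRank Mass

Fix $2\le r<m$, $t\ge3$ and $p_T>0$. Let $L^3$ sources point to a hub $w$, which points to $mL$ leaves. A set $A$ of $L$ leaves points to a vertex $z$. The other leaves and $z$ have self-loops. As $L\to\infty$, we have $\pi(w)\to p_T\alpha$ and $\pi(z)\to\alpha^3/m$, and all other values are $O(1/L)$. The hub synchronizes $r$ of its $m$ mirrors.

Suppose that $A$ forms one mirror. With probability $1-r/m$ it is not synchronized in superstep 1, when the frogs from the sources leave the hub. A frog then ends at $z$ with probability at most $(L+2)/n=O(L^{-2})$. It ends at any given leaf of a synchronized mirror with probability $\Omega(1/L)$. So for large $L$ and $N\to\infty$, the top-2 list misses $z$ and loses mass $\alpha^3/m-o(1)$.

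Under a random cut, Theorem 2 gives $\rho=O(1/L)$. Truncation has no effect on this graph, so (1) gives $\mathbb E\|\hat\pi_N-\pi\|_2^2=O(1/N+1/L)$, and the loss vanishes in probability.

### 3.2 The Upper Bounds Are Attained

Take the complete directed graph with loops, with $m_v=d_v=n$, private coins, a common $\theta$ and $p_T=0$. Then $x_v=1/n$ and $\gamma_v=1$. Let $c_s$ be the correlation, between two frogs, of a nonconstant function of the position after $s$ jumps. By symmetry the positions coincide with probability $c_s+(1-c_s)/n$. Therefore
$$c_0=0,\qquad c_{s+1}=\theta\big(c_s+(1-c_s)/n\big).$$
For $\theta<1$ this converges to $\kappa/(1+\kappa)$. For $\theta=1$ it gives $c_t=1-(1-1/n)^t\ge t/(2n)$ when $t\le n$, which matches (5) up to a constant.

### 3.3 One Mirror Is Not Enough

The growth in $t$ above occurs when a single edge survives. Large mirrors do not repair it. Fix $\ell\ge2$ and $p_T=0$. Join $\ell$ directed cycles of length $L\ge2$ and $\ell$ of length $L+1$ at one hub. The hub has load at most $2\ell/n$ (Appendix A). If it keeps a fresh random half of its edges in each superstep, Theorem 2 gives $\rho\le4/n$ for all $t$.

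Now cut the hub at random into two equal mirrors, and synchronize one per superstep. This also keeps half of the edges. With probability $q=2/\binom{2\ell}{\ell}$, the cut separates the short cycles from the long ones.

On that event, consider for each frog the time until it is next at the hub. This is an irreducible aperiodic finite chain. The chains of two frogs move independently until they agree, and agree forever afterwards. Let $F$ indicate being at the hub at time $t$. Its variance has a positive limit, so its conditional correlation tends to 1.

For other cuts the conditional covariance is nonnegative, and the mean of $F$ does not depend on the cut. Hence $\liminf_{t\to\infty}\rho\ge q$, however large $L$ and $n$ are.

### 3.4 Shared Coins Lose the Factor $x_v$

Take $L$ disjoint undirected stars with $d$ leaves each, and $t\ge4$. The leaves are not split. Each center deals its edges evenly and at random to $M\ge3$ machines, and all centers use the same random pair of machines in each superstep. Then $x_v\le1/L$, and the centers have $\theta\ge1/4$ and $\gamma=(M-1)/(d-1)$.

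A frog starts at a leaf and jumps at least four times with probability $q=\alpha^4d/(d+1)$. On that event let $F=\mathbf 1\{e_1=e_3\}-1/d$, where $e_s$ is the edge taken in superstep $s$. Otherwise let $F=0$. Then $\mathrm{Var}\,F=q(d-1)/d^2$.

Given the cut and the coins, $F$ has mean $q\langle W_{1,v}-U_v,\,W_{3,v}-U_v\rangle$. This inner product is the same at every center $v$, since it depends only on the overlap of the two machine pairs. By (2), given the cut, the two vectors are independent and centered. Their covariance matrix is $\theta/d$ times a projection of rank $M-1$. The inner product therefore has second moment $\theta^2(M-1)/d^2$, and
$$\rho\ge q\gamma\theta^2\ge q\gamma\theta/4.$$
For fixed $p_T$, Theorem 3 is thus tight up to a constant even when all loads tend to zero.

## References

[1] A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

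[2] P. Berenbrink, C. Cooper, C. Gava, D. Kohan Marzagão, F. Mallmann-Trenn, T. Radzik, and N. Rivera. Distributed averaging in opinion dynamics. *PODC*, 2023. arXiv:2211.17125.

[3] P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. arXiv:1111.4572.

[4] J. E. Gonzalez, Y. Low, H. Gu, D. Bickson, and C. Guestrin. PowerGraph: Distributed graph-parallel computation on natural graphs. *OSDI*, 2012.

[5] I. Mitliagkas, M. Borokhovich, A. G. Dimakis, and C. Caramanis. FrogWild! – Fast PageRank approximations on graph engines. *PVLDB*, 8(8):874–885, 2015.

[6] G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

[7] F. Rassoul-Agha and T. Seppäläinen. An almost sure invariance principle for random walks in a space-time random environment. arXiv:math/0411602.

[8] I. Reid, E. Berger, K. Choromanski, and A. Weller. Repelling random walks. arXiv:2310.04854.

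[9] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. arXiv:math/0504586.

[10] B. Touri and A. Nedić. Product of random stochastic matrices. arXiv:1110.1751.

## Appendix A: Parameters of the Mirror Erasure Model

**Rules.** Under Equal Mirrors, $W_{s,v}g$ is the mean of $R$ mirror averages sampled without replacement. Given $R$ and the cut, it has mean $U_vg$ and variance $\frac{m_v-R}{R(m_v-1)}\mathrm{Var}_v(\Pi_vg)$. In particular, $R\ge2$ implies $\theta_v\le1/2$. Under Proportional Draws, $W_{s,v}g$ is the mean of $\Pi_vg$ at $r$ independent uniform edges, so $\theta_v=1/r$.

**Cuts.** The operator $\Pi_v$ is an orthogonal projection of rank $m_v$ in $L^2(U_v)$ that fixes constants. So $\gamma_v$ is the top eigenvalue of $\mathbb E\,\Pi_v$ on the $(d_v-1)$-dimensional space of mean-zero functions. For a deterministic split vertex this is 1. For a permutation-invariant law, $\mathbb E\,\Pi_v$ commutes with all permutations and is therefore scalar on that space. Its trace there is $\mathbb E\,m_v-1$, which gives (4).

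**FrogWild's coins.** Let $K\sim\mathrm{Bin}(m,p_s)$ with $m\ge2$, and let $R$ be $\max(1,K)$ or $\max(2,K)$. Then $R\ge K$ and $R\ge(K+1)/2$. Using $\binom mj\frac{m-j}{j+1}=\binom m{j+1}$,
$$\mathbb E\frac{m-R}{R}\le2\,\mathbb E\frac{m-K}{K+1}\le\frac{2(1-p_s)}{p_s}.$$
With (4), this gives $\gamma_v\theta_v\le\frac{2(1-p_s)}{p_s(d_v-1)}$. The Remark now follows from Theorem 1.

**Loads.** If all in-degrees equal out-degrees, the degree vector $d$ satisfies $Pd=d$. Since $u\le d/(n\,d_{\min})$ entrywise,
$$x_v\le\frac{d_v}{n\,d_{\min}}.\tag{6}$$

## Appendix B: Theorem Proofs

### B.1 Proof of Theorem 1

Let $H_s$ be the set of possible trajectories after $s$ supersteps, which we call histories. Let $\nu_s$ be their law for an ideal frog. For $f$ on $H_s$, put $\|f\|^2=\sum_h\nu_s(h)f(h)^2$.

Write $h\sim v$ if the frog with history $h$ is alive at $v$. Such a history extends to $h\dagger$ by dying, or to $he$ by jumping along $e\in E_v$. A dead history stays unchanged. For $f$ on $H_{s+1}$ and $h\sim v$, let $f[h]$ be the function $e\mapsto f(he)$. Note that $\alpha\sum_{h\sim v}\nu_s(h)=x_s(v)$.

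Fix a statistic $F$ with $\nu_tF=0$. Put $f_t=F$ and define, backwards in time,
$$f_s(h)=p_Tf_{s+1}(h\dagger)+\alpha\,W_{s,v}f_{s+1}[h]\qquad(h\sim v),\tag{7}$$
with $f_s(h)=f_{s+1}(h)$ for dead $h$. Let $Z_s=\nu_sf_s$. Then $Z_t=0$, and $Z_0$ is the mean of $F(Y_1)$ given the cut and all coins. The frogs are conditionally independent, so
$$V:=\mathbb E Z_0^2=\mathrm{Cov}(F(Y_1),F(Y_2)).$$
Let $\mathbb E_s$ denote expectation given the cut and $\xi_{s+1},\dots,\xi_{t-1}$. Under $\mathbb E_s$ the function $f_{s+1}$ is fixed, and (2) applies to $W_{s,v}$.

For a random sequence $\phi=(\phi_s)$ of functions on the sets $H_s$, define
$$a_v(\phi)=\alpha\sum_{s<t}\sum_{h\sim v}\nu_s(h)\,\mathbb E\,\mathrm{Var}_v\big(\phi_{s+1}[h]\big),$$
$$b_v(\phi)=\alpha\sum_{s<t}\sum_{h\sim v}\nu_s(h)\,\mathbb E\,\mathrm{Var}_v\big(\Pi_v\phi_{s+1}[h]\big).$$
They measure how much $\phi$ varies between the edges of $v$ and between its mirrors. Both are nonnegative quadratic forms, and $b_v\le a_v$. Put
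$$\Delta_v=a_v(f)-\theta_vb_v(f)\ge0.$$

**Lemma 1 (Energy).** *Under Definition 3:*

1. $\sum_v\Delta_v\le\|F\|^2-V$.
2. $V\le\sum_v\theta_vb_v(f)$. *With private coins,* $V\le\sum_vx_v\theta_vb_v(f)$.

*Proof.* Let $h\sim v$ and $g=f_{s+1}[h]$. Convexity in (7), followed by (2), gives
$$\mathbb E_sf_s(h)^2\le p_Tf_{s+1}(h\dagger)^2+\alpha\big(U_v(g^2)-\mathrm{Var}_v(g)+\theta_v\mathrm{Var}_v(\Pi_vg)\big).$$
Multiply by $\nu_s(h)$ and sum over all histories, including the dead ones. The terms without a variance add up to $\|f_{s+1}\|^2$. Taking expectations and summing over $s$ gives $\mathbb E\|f_0\|^2\le\|F\|^2-\sum_v\Delta_v$. Since $Z_0^2\le\|f_0\|^2$, part 1 follows.

For part 2, write
$$Z_s-Z_{s+1}=\sum_v(W_{s,v}-U_v)g_v,\qquad g_v=\alpha\sum_{h\sim v}\nu_s(h)f_{s+1}[h].$$
Each term has mean zero under $\mathbb E_s$. So $Z_t,\dots,Z_0$ is a martingale, and $V=\sum_s\mathbb E(Z_s-Z_{s+1})^2$. By (2) and Cauchy–Schwarz, the term of $v$ has conditional variance
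$$\theta_v\mathrm{Var}_v(\Pi_vg_v)\le x_s(v)\,\theta_v\beta_{s,v},\qquad\beta_{s,v}=\alpha\sum_{h\sim v}\nu_s(h)\mathrm{Var}_v(\Pi_vf_{s+1}[h]).$$
With private coins the terms are conditionally independent, and these variances add. In general, the triangle inequality, Cauchy–Schwarz and $\sum_vx_s(v)\le1$ give
$$\mathbb E_s(Z_s-Z_{s+1})^2\le\Big(\sum_v\sqrt{x_s(v)\theta_v\beta_{s,v}}\Big)^2\le\sum_v\theta_v\beta_{s,v}.$$
Both claims follow from $\sum_s\mathbb E\beta_{s,v}=b_v(f)$. ∎

We cannot apply (3) to $f$, because $f$ depends on $C_v$ through later visits to $v$. So fix $v$, and let $f^\circ$ be defined by the same recursion as $f$, with every $W_{s,v}$ replaced by $U_v$. The other vertices keep their cuts and coins. Put $f'=f-f^\circ$.

**Lemma 2 (Leaving One Vertex Out).** *Under Definition 3,*
$$b_v(f^\circ)\le\gamma_v\,a_v(f^\circ)\qquad\text{and}\qquad a_v(f')\le\theta_v\,b_v(f).$$

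*Proof.* The sequence $f^\circ$ is a function of the coins and of the maps $C_w$ with $w\ne v$. It is therefore independent of $C_v$. Conditioning on $f^\circ$ and applying (3) gives the first inequality.

For the second, we follow the energy of $f'$. For dead $h$, we have $f'_s(h)=f'_{s+1}(h)$. For $h\sim w\ne v$, the function $f'$ obeys (7). Convexity and $\mathbb E_sW_{s,w}=U_w$ then give
$$\mathbb E_sf'_s(h)^2\le p_Tf'_{s+1}(h\dagger)^2+\alpha\,U_w\big(f'_{s+1}[h]^2\big).$$
For $h\sim v$,
$$f'_s(h)=p_Tf'_{s+1}(h\dagger)+\alpha\big(W_{s,v}f_{s+1}[h]-U_vf^\circ_{s+1}[h]\big).$$
Under $\mathbb E_s$, the last bracket has mean $U_vf'_{s+1}[h]$ and variance $\theta_v\mathrm{Var}_v(\Pi_vf_{s+1}[h])$. By convexity,
$$\mathbb E_sf'_s(h)^2\le p_Tf'_{s+1}(h\dagger)^2+\alpha\Big(U_v\big(f'_{s+1}[h]^2\big)-\mathrm{Var}_v(f'_{s+1}[h])+\theta_v\mathrm{Var}_v(\Pi_vf_{s+1}[h])\Big).$$
Sum over $h$ with weights $\nu_s(h)$, take expectations, and sum over $s$. Since $f'_t=0$,
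$$0\le\mathbb E\|f'_0\|^2\le-a_v(f')+\theta_vb_v(f).\qquad∎$$

**Upper bound.** Assume private coins. Let $\mathcal G$ be generated by the whole cut and the coins of all vertices other than $v$. Given $\mathcal G$, each $W_{s,w}$ with $w\neq v$ is fixed, while $W_{s,v}$ has mean $U_v$ and is independent of $f_{s+1}$. Backward induction in (7) gives $\mathbb E[f\mid\mathcal G]=f^\circ$, so $\mathbb E[f'\mid\mathcal G]=0$.

Both $f^\circ$ and $\Pi_v$ are $\mathcal G$-measurable, so the cross terms vanish:
$$a_v(f)=a_v(f^\circ)+a_v(f'),\qquad b_v(f)=b_v(f^\circ)+b_v(f').$$
By Lemma 2 and $b_v(f')\le a_v(f')$,
$$\begin{aligned}b_v(f)&\le\gamma_va_v(f^\circ)+a_v(f')\\&=\gamma_va_v(f)+(1-\gamma_v)a_v(f')\\&\le\gamma_va_v(f)+(1-\gamma_v)\theta_vb_v(f).\end{aligned}$$
This rearranges to
$$(1-\theta_v)\,b_v(f)\le\gamma_v\Delta_v.$$
The inequality holds for every $v$ and no longer involves $f^\circ$. If all $\theta_v<1$, Lemma 1 gives
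$$V\le\sum_vx_v\theta_vb_v(f)\le\kappa\sum_v\Delta_v\le\kappa\big(\|F\|^2-V\big).$$
Hence $V\le\frac{\kappa}{1+\kappa}\|F\|^2$.

**The bound (5).** For $\eta\in(0,1]$, replace each $W_{s,v}$ by $U_v+\eta(W_{s,v}-U_v)$. This satisfies Definition 3 with $\eta^2\theta_v$ in place of $\theta_v$. Let $V(\eta)$ be the resulting covariance.

Each step of (7) is now the ideal step plus $\eta$ times a perturbation whose average over $\xi_s$ is zero. Expanding the product of the $t$ steps gives $Z_0=\sum_S\eta^{|S|}T_S$, where $T_S$ uses the perturbation in exactly the supersteps of $S$. If $s\in S\setminus S'$, averaging over $\xi_s$ shows that $\mathbb E\,T_ST_{S'}=0$. Therefore
$$V(\eta)=\sum_S\eta^{2|S|}\,\mathbb E\,T_S^2\ge\eta^{2t}V(1).$$
Take $\eta^2=t/(t+1)$. Then $\eta^{-2t}<3$ and $\frac{\eta^2\theta_v}{1-\eta^2\theta_v}=\frac{\theta_v}{1-\theta_v+1/t}$. Applying the upper bound to $V(\eta)$ proves (5).

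**Lower bound.** Fix $v$ with $d_v\ge2$, a superstep $s$ with $x_s(v)=x_v$, and $g$ with $U_vg=0$ and $\mathrm{Var}_v(g)=1$. Let $F=g(e)$ if the frog jumps from $v$ along $e$ in superstep $s$, and $F=0$ otherwise. Then $F$ has mean zero and variance $x_v$.

Here $Z_0=X\cdot W_{s,v}g$, where $X$ is the probability of jumping from $v$ in superstep $s$, given the cut and the earlier coins. Given the cut, $X$ has mean $x_v$ and is independent of $W_{s,v}$. By Jensen's inequality, $V\ge x_v^2\,\mathbb E(W_{s,v}g)^2$, and so
$$\rho\ge x_v\,\mathbb E(W_{s,v}g)^2.\tag{8}$$
By (2), the right side equals $x_v\theta_v\,\mathbb E\,\mathrm{Var}_v(\Pi_vg)$. Choosing $g$ extremal in (3) gives $\rho\ge x_v\gamma_v\theta_v$. ∎

### B.2 Proof of Theorem 2

At a split vertex, $\theta_v=\frac{1-p_v}{p_v(m_v-1)}\le\frac12$. A deterministic cut has $\gamma_v=1$, and the random cut has $\gamma_v=\frac{m_v-1}{d_v-1}$. Parts 1 and 2 follow from Theorem 1.

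The proof of (8) uses only the hypotheses of part 3. Let $g_1,\dots,g_{d_v-1}$ be an orthonormal basis of the mean-zero functions in $L^2(U_v)$. By Parseval and Cauchy–Schwarz,
$$\sum_i(W_{s,v}g_i)^2=d_v\sum_eW_{s,v}(e)^2-1\ge\frac{d_v}{|\mathrm{supp}\,W_{s,v}|}-1.$$
By Jensen's inequality, the expectation of the right side is at least $1/p_v-1$. So some $g_i$ has $\mathbb E(W_{s,v}g_i)^2\ge\frac{1-p_v}{p_v(d_v-1)}$, and (8) gives part 3. ∎

### B.3 Proof of Corollary 1

Let $\pi^t$ be the law of a frog's final position. An untruncated ideal frog ends with law $\pi$, and makes more than $t$ jumps with probability $\alpha^{t+1}$. Hence $\|\pi-\pi^t\|_1\le2\alpha^{t+1}$. Applying (1) to the indicator of ending at each vertex, and summing, gives
$$\mathbb E\|\hat\pi_N-\pi^t\|_2^2\le1/N+\rho.$$
Let $S$ and $\hat S$ be the top-$k$ sets of $\pi$ and $\hat\pi_N$, and put $y=\mathbf 1_S-\mathbf 1_{\hat S}$. Since $\langle\hat\pi_N,y\rangle\le0$,
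$$\mu_k(\pi)-\mu_k(\hat\pi_N)\le\langle\pi-\hat\pi_N,y\rangle\le\|\pi-\pi^t\|_1+\sqrt{2k}\,\|\pi^t-\hat\pi_N\|_2.$$
Markov's inequality gives the first claim.

For the second, $\theta_v\le1/2$. Also $m_v\le\min(M,d_v)$, so (4) gives $\gamma_v\le M/d_v$. By Theorem 1 and (6), $\rho\le\max_vx_v\gamma_v\le M/(n\,d_{\min})$. ∎

### B.4 Proof of Theorem 3

With shared coins, $f^\circ$ and $f'$ need not be orthogonal, but Lemma 2 still holds. Fix $v$, drop it from the notation, and write $a=a(f)$ and $b=b(f)$. The square roots of the two forms are seminorms. The triangle inequality and Lemma 2 give
$$\sqrt b\le\sqrt{b(f^\circ)}+\sqrt{a(f')}\le\sqrt{\gamma\,a(f^\circ)}+\sqrt{\theta b},$$
$$\sqrt{a(f^\circ)}\le\sqrt a+\sqrt{a(f')}\le\sqrt a+\sqrt{\theta b}\le(1+\sqrt\theta)\sqrt a.$$
Moreover $\Delta\ge(1-\theta)a$. For $\theta\le1/2$ we conclude that
$$b\le\gamma\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^2\frac{\Delta}{1-\theta}\le2(3+2\sqrt2)^2\,\gamma\Delta\le68\,\gamma\Delta.$$
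By Lemma 1,
$$V\le\sum_v\theta_vb_v(f)\le68\max_v(\gamma_v\theta_v)\sum_v\Delta_v\le68\max_v(\gamma_v\theta_v)\,\|F\|^2.$$

In the special case, every vertex uses Equal Mirrors with $m_v=M$ and $R=2$, and the common coin is the active pair of machines. Then $\gamma_v\theta_v=\frac{M-2}{2(d_v-1)}\le\frac{M}{2d_v}$, which gives $\rho\le34M/d_{\min}$. ∎
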